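# GRADIENT SAMPLING ON LOW-RANK VARIETIES AND THE COMPLEXITY OF NONSMOOTH STATIONARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which stationarity conditions can be reached when an $L$-Lipschitz function, bounded below and accessed through values and gradients in the ambient space, is minimized over matrices of rank at most $r$. We give a gradient sampling method whose expected number of queries is of the same order as in the unconstrained case, independently of the matrix size, the rank, and the singular values. Almost surely, every cluster point $X$ of its outputs has a Clarke subgradient normal to the fixed-rank manifold through $X$. If $X$ is rank deficient, this subgradient can be chosen with spectral norm at most $\operatorname{diam}\partial f(X)/\sqrt{r-\operatorname{rank}X}$. This condition is Bouligand stationarity for smooth functions, and its bound is sharp up to a constant for nonsmooth ones. Bouligand stationarity itself, at accuracy $\delta\le L/80$, requires $\exp(\Omega(r^2L^2/\delta^2))$ queries on sufficiently large matrices, even for convex functions. A second method attains this exponent, up to logarithmic factors, for matrices of any size. Versions of both methods are given for low-rank tensors.

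**Key words.** low-rank optimization, Lipschitz functions, gradient sampling, Bouligand stationarity, oracle complexity

**AMS subject classifications.** 49J52, 65K05, 90C60, 15A69

## 1. Introduction.

This paper is about the problem

$$\min f(X),\quad X\in\mathcal M,$$

where $\mathcal M$ is the set of real $m\times n$ matrices of rank at most $r<\min(m,n)$, or a set of low-rank tensors. The function $f$ is $L$-Lipschitz on the ambient space and need not be smooth or convex. Low-rank recovery in the presence of outliers is a typical example.

The gradient sampling (GS) algorithm of Burke, Lewis, and Overton [3], further analyzed by Kiwiel [13], was extended to Riemannian manifolds by Hosseini and Uschmajew [11]. Their method needs more gradient samples per iteration than the dimension of the manifold. It also needs a positive injectivity radius, and they point out that this rules out matrices and tensors of fixed rank. Their later method for algebraic varieties [12] searches in linear subspaces of the tangent cone. Its guarantee is asymptotic and, at singular points, concerns stationarity along a stratum.

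A basic difficulty is to decide what should be computed at a rank-deficient point. At $X=0$, the Clarke normal cone to $\mathcal M$ is the whole space, and the limiting normal cone consists of the matrices of rank at most $\min(m,n)-r$ [10]. Every subgradient lies within $L\sqrt{r/\min(m,n)}$ of the latter cone. For small ranks, the zero matrix is therefore nearly stationary in both senses, *whatever $f$ is*. The informative notion is Bouligand stationarity (B-stationarity), the absence of descent directions in the tangent cone. Even for smooth $f$, natural methods can miss it, a phenomenon called an apocalypse in [15]. Remedies for smooth functions are found in [15, 18, 19] and, for tensors, in [6]. For nonsmooth $f$, we know of no complexity bound for a condition that remains informative at these points.

The subject of this paper is the boundary between what can and what cannot be computed efficiently here. Let $\Delta$ bound the initial optimality gap, let $\varepsilon$ be the smallest sampling radius, and let $\delta$ be the stationarity tolerance.

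1. *A tractable condition.* We introduce *spectral stationarity*, a necessary optimality condition that coincides with B-stationarity when $f$ is smooth or the rank is full. An approximate version is reached with $O(\Delta L^2/(\varepsilon\delta^3))$ expected queries, plus a term logarithmic in $1/\varepsilon$ (Theorem 4.2). Cluster points satisfy it exactly (Theorem 4.3). A version for Tucker, tensor train, and hierarchical formats has the same query bound (Theorem 4.4).
2. *Sharpness.* Spectral stationarity bounds the rate of descent along directions of each rank. Certifying a bound smaller by a constant factor can take exponentially many queries (Theorem 6.2).
3. *B-stationarity.* For matrices, the dependence of its query complexity on $r$ and $L/\delta$ is $\exp(\widetilde\Theta(r^2L^2/\delta^2))$ (Theorems 5.3 and 6.3). The lower bound assumes $L/\delta\ge80$, $\Delta\ge1400L\varepsilon$, and large matrices. The upper bound is independent of the matrix size and has an analogue for all the usual tensor formats. The same arguments determine the complexity of *global* minimization of a convex Lipschitz function over low-rank matrices in a ball.

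The inner loop of our first method adapts the randomized versions [5, 21] of Goldstein's method [7]. Their unconstrained rate $\Delta L^2/(\varepsilon\delta^3)$ is optimal for zero-respecting algorithms [14]; see [4] for constrained problems. Trying several lower ranks is the rank reduction idea of [18]. Random search directions are known to yield directional stationarity asymptotically [9]. Growing a small set by guessing the position of an unknown optimum is familiar from core-set algorithms [1], and hiding a narrow cone is a classical lower bound technique [17]. The main new ingredients are a search direction obtained by soft thresholding an aggregated gradient at an adaptive level, and the dimension count in Lemma 5.2.

Our results concern the number of queries, and we report no experiments. Unlike [11], we query $f$ at ambient points near $\mathcal M$ and use its ambient subdifferential.

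Section 2 contains definitions and two lemmas. The GS algorithm is stated in section 3 and analyzed in section 4. Section 5 treats B-stationarity, and section 6 gives the lower bounds.

## 2. Preliminaries.

We write $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_*$ for the Frobenius, spectral, and nuclear norms. The singular values of $Y$ are $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$, and $\rho_j(Y)=(\sum_{i>j}\sigma_i(Y)^2)^{1/2}$ is its distance to the matrices of rank at most $j$. Since $\rho_j^2\le\sigma_{j+1}\|Y\|_*$,

$$\rho_j(Y)\le\|Y\|_*/\sqrt{j+1}.\tag{2.1}$$

Unless tensors are mentioned, $\mathcal M$ is the matrix variety and $\operatorname{trunc}(Y)$ is a best approximation of rank at most $r$. Throughout, $f$ is $L$-Lipschitz for $\|\cdot\|$ and $0<\delta\le L$.

**Subdifferentials and queries.** Let $\partial f$ be the Clarke subdifferential. For $h\ge0$ put

$$\partial_hf(X)=\operatorname{conv}\bigcup_{\|Y-X\|\le h}\partial f(Y),\qquad f_h^\circ(X;D)=\max_{G\in\partial_hf(X)}\langle G,D\rangle,\qquad\omega_h(X)=\operatorname{diam}\partial_hf(X).$$

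The index $h=0$ is omitted. The sets $\partial_hf(X)$ are compact and decrease to $\partial f(X)$ as $h\downarrow0$. Lebourg's mean value theorem gives $f(X+D)-f(X)=\langle G,D\rangle$ for some $G\in\partial_{\|D\|}f(X)$ [2]. A *query* at $Y$ returns $f(Y)$ and one element of $\partial f(Y)$, namely $\nabla f(Y)$ when it exists.

**Tangent cones.** Let $X\in\mathcal M$ have *rank deficiency* $d=r-\operatorname{rank}X$. Let $N_X$ be the space of matrices whose column and row spaces are orthogonal to those of $X$. It is the normal space to the fixed-rank manifold through $X$. The Bouligand tangent cone to $\mathcal M$ at $X$ is [20]

$$\{D:\operatorname{rank}P_{N_X}D\le d\},$$

where $P$ denotes metric projection. We call $X$ *B-stationary* if $f^\circ(X;D)\ge0$ on this cone. Local minimizers are B-stationary.

For a space $N$ of the form $N_X$ and $\mu\ge0$, let

$$K(N,\mu)=\{W\in N:\|W\|_2\le\mu\}.$$

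Projecting $G$ onto this set clips the singular values of $P_NG$ at $\mu$. Consequently,

$$\sigma_{d+1}(P_NG)\le\mu\quad\Longrightarrow\quad\operatorname{rank}P_N\big(G-P_{K(N,\mu)}G\big)\le d.\tag{2.2}$$

If $u_i,v_i$ are the leading singular vectors of $P_NG$, with $d\ge1$ and $\sigma_d(P_NG)>0$, we also use the direction

$$D_d(G)=d^{-1/2}\sum_{i\le d}u_iv_i^T.$$

It lies in $N$, has rank $d$ and norm one, and satisfies $\langle G,D_d(G)\rangle\ge\sqrt d\,\sigma_d(P_NG)$.

**Spectral stationarity.** We call $X\in\mathcal M$ *spectrally stationary* if

$$\text{there is }G\in\partial f(X)\cap N_X\text{ with }\sqrt d\,\|G\|_2\le\omega(X).\tag{2.3}$$

PROPOSITION 2.1. *Every B-stationary point is spectrally stationary. The converse holds if $d=0$ or $\omega(X)=0$. If $X$ is spectrally stationary and $d\ge1$, then*

$$f^\circ(X;D)\ge-\omega(X)\sqrt{k/d}\,\|D\|\quad\text{whenever }\operatorname{rank}P_{N_X}D\le k.\tag{2.4}$$

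*If, in addition, $f$ is convex, then $f(X)\le f(Y)+\omega(X)\|Y\|_*/\sqrt d$ for every matrix $Y$.*

*Proof.* Suppose that (2.3) fails. Let $\mu=\omega(X)/\sqrt d$, with $\mu=\infty$ if $d=0$, and let $K=K(N_X,\mu)$. Choose $G\in\partial f(X)$ closest to $K$, so that $w=G-P_KG\ne0$. Optimality and $0\in K$ give $\langle G',w\rangle\ge\langle G,w\rangle\ge\|w\|^2$ for all $G'\in\partial f(X)$.

If $\sigma_{d+1}(P_{N_X}G)\le\mu$, then $-w$ is tangent by (2.2), and $f^\circ(X;-w)<0$. Otherwise, $\langle G',D_d(G)\rangle>\sqrt d\,\mu-\omega(X)=0$ for all $G'\in\partial f(X)$, so $f^\circ(X;-D_d(G))<0$. In both cases $X$ is not B-stationary.

For $G$ as in (2.3), we have $\langle G,D\rangle\ge-\|G\|_2\|P_{N_X}D\|_*$ and $\langle G,X\rangle=0$. These facts give the remaining claims. ∎

**Numerical ranks.** Given $X\in\mathcal M$, $h>0$, and $A\ge2$, define

$$s=\#\{i:\sigma_i(X)\ge Ah\},\qquad d=\max\{j\le r:\rho_{r-j}(X)\le h/A\},\qquad N=N_{X^{[s]}},\tag{2.5}$$

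where $X^{[j]}$ is the truncation of the singular value decomposition of $X$ to rank $j$. At scale $h$, the first $s$ singular values are large and the last $d$ of the $r$ are negligible. Clearly $s+d\le r$.

**Two lemmas.** The first lemma replaces assumptions on curvature and injectivity radius.

LEMMA 2.2. *With the notation* (2.5), *every $D$ with $\|D\|\le h$ satisfies*

$$\rho_r(X+D)\le2h/A+\rho_d(P_ND).$$

*Proof.* In the singular bases of $X$,

$$X^{[s]}+D-P_ND=\begin{pmatrix}\Sigma+D_{11}&D_{12}\\D_{21}&0\end{pmatrix}.$$

Replacing the zero block by $D_{21}(\Sigma+D_{11})^{-1}D_{12}$ produces a matrix of rank $s$. The change has norm at most $(h^2/2)/((A-1)h)\le h/A$. Now add $X^{[r-d]}-X^{[s]}$ and a best rank-$d$ approximation of $P_ND$. The sum has rank at most $s+(r-d-s)+d=r$. Its distance to $X+D$ is at most $h/A+\rho_{r-d}(X)+\rho_d(P_ND)$. ∎

The second lemma is the sampling step, as in [5]. For $\|D\|\le h$ and $\theta=\delta/(16L)$, draw $V$ uniformly from the ball with center $(1-\theta)D$ and radius $\theta h$. Draw $\tau$ uniformly from $[0,1]$, and set $\operatorname{sample}(X,D,h)=\nabla f(X+\tau V)$.

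LEMMA 2.3. *Almost surely, $g=\operatorname{sample}(X,D,h)$ exists and lies in $\partial_hf(X)$. Moreover,*

$$\mathbb E\langle g,D\rangle\ge f(X+D)-f(X)-\delta h/4.$$

*Proof.* We have $\|V\|\le h$ and $\|V-D\|\le2\theta h$. By the theorems of Rademacher and Fubini, for almost every $V$ the function $f$ is differentiable at almost every point of the segment $[X,X+V]$. For such $V$, we have $\mathbb E_\tau\langle g,V\rangle=f(X+V)-f(X)$. Replacing $V$ by $D$ on both sides costs at most $4\theta hL$. ∎

## 3. Gradient sampling algorithm on low-rank varieties.

Algorithm 1 works at one radius $h$ and one tolerance $\delta$. It returns either a better point or the message "critical."

---

**Algorithm 1: One step at scale $(h,\delta)$.**

**Input:** $X\in\mathcal M$, $h>0$, $0<\delta\le L$.

1. Compute $s,d,N$ from (2.5) with $A=16L/\delta$. Set $G:=\operatorname{sample}(X,0,h)$ and $\mu:=0$.
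2. If $\sigma_{d+1}(P_NG)>\mu$, set $\mu:=\sigma_{d+1}(P_NG)$ and $G^\circ:=G$.
3. Set $K:=K(N,\mu)$ and $w:=G-P_KG$. If $\|w\|\le\delta$, go to line 6.
4. Set $u:=w/\|w\|$. If $f(X-hu)\le f(X)-h(\langle P_KG,u\rangle+\delta/4)$, **return** $\operatorname{trunc}(X-hu)$.
5. Set $g:=\operatorname{sample}(X,-hu,h)$ and $G:=G+\gamma(g-G)$ with $\gamma=\|w\|^2/(8L^2)$. Go to line 2.
6. If $d\ge1$, $\mu>0$, and $f(X-hD_d(G^\circ))\le f(X)-h\delta/4$, **return** $\operatorname{trunc}(X-hD_d(G^\circ))$.
7. **Return** "critical."

---

Some comments are in order. Each pass through the loop samples one gradient, and only two aggregated gradients are stored. The threshold $\mu$ is kept just large enough for the normal part of $u$ to have rank at most $d$. It never decreases, so the sets $K$ are nested and earlier progress is retained. Line 6 ensures that a large final threshold can only be caused by nonsmoothness of $f$.

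Algorithm 2 applies this step at all dyadic scales. The coarse scales are what prevents apocalypses.

---

**Algorithm 2: Gradient sampling on $\mathcal M$.**

**Input:** $X\in\mathcal M$, $h_0>0$, $\varepsilon=2^{-a}h_0$, and $\delta=2^{-b}L$, with integers $a,b\ge0$.

1. For $h=\varepsilon,2\varepsilon,\dots,h_0$, and for each $h$ for $\delta'=L,L/2,\dots,\delta$, call Algorithm 1 with input $(X,h,\delta')$.
2. As soon as a call returns a point, replace $X$ by it and restart line 1.
3. If all calls return "critical," **return** $X$.

---

## 4. Convergence result.

In this section $f$ is bounded below on $\mathcal M$, and $\Delta\ge f(X_0)-\inf_{\mathcal M}f$ for the initial point $X_0$. We call $X$ *$(h,\delta)$-critical* if there are $G\in\partial_hf(X)$ and $W\in N$ with

$$\|G-W\|\le\delta,\qquad\sqrt d\,\|W\|_2\le\omega_h(X)+\delta.\tag{4.1}$$

Here $d$ and $N$ are given by (2.5) with $A=16L/\delta$.

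LEMMA 4.1. *Algorithm 1 makes at most $70L^2/\delta^2$ queries in expectation. Almost surely, either it returns $Y\in\mathcal M$ with $f(Y)\le f(X)-h\delta/8$, or it returns "critical" and $X$ is $(h,\delta)$-critical.*

*Proof.* Since $0\in K$, we have $\|w\|\le L$. Thus $\gamma\le1/8$, and $G$ stays in $\partial_hf(X)$. The characterization of projections gives

$$\langle P_KG,u\rangle=\max_{W\in K}\langle W,u\rangle\ge0.\tag{4.2}$$

Suppose that a point is returned. By (2.2) and the definition of $D_d$, the direction used has a normal part of rank at most $d$. By Lemma 2.2, truncation increases $f$ by at most $2Lh/A=h\delta/8$. This proves the claimed decrease.

Suppose that "critical" is returned, and put $W=P_KG$. If $d=0$ or $\mu=0$, then (4.1) holds. Otherwise the test in line 6 failed. By the mean value theorem, some $G'\in\partial_hf(X)$ satisfies $\langle G',D_d(G^\circ)\rangle<\delta/4$. Therefore

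$$\sqrt d\,\|W\|_2\le\sqrt d\,\mu\le\langle G^\circ,D_d(G^\circ)\rangle\le\omega_h(X)+\delta/4.$$

It remains to count the updates in line 5. When the test in line 4 fails, Lemma 2.3 gives, conditionally on the past,

$$\mathbb E\langle g,u\rangle\le\langle P_KG,u\rangle+\delta/2=\langle G,u\rangle-\|w\|+\delta/2.$$

Hence $\mathbb E\langle g-G,w\rangle\le-\|w\|^2/2$. For $\tilde w=w+\gamma(g-G)$, we obtain

$$\mathbb E\|\tilde w\|^2\le\|w\|^2-\gamma\|w\|^2+4\gamma^2L^2=\|w\|^2-\frac{\|w\|^4}{16L^2},\qquad\|\tilde w\|\ge\|w\|-2\gamma L\ge\frac{3\delta}4.$$

The next residual has norm at most $\|\tilde w\|$, because the sets $K$ are nested. By Jensen's inequality, the quantity $\min\{\|w\|^{-2},2\delta^{-2}\}$ therefore grows by at least $1/(16L^2)$ in conditional expectation at every update. It lies in $[0,2\delta^{-2}]$, so the expected number of updates is at most $32L^2/\delta^2$. Each update needs two queries, and at most five other queries are made. ∎

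THEOREM 4.2. *Algorithm 2 terminates almost surely. Its output is $(h,\delta')$-critical for all pairs $(h,\delta')$ in line 1. The expected number of queries is at most*

$$100\,\frac{L^2}{\delta^2}\Big(\frac{8\Delta}{\varepsilon\delta}+\log_2\frac{h_0}{\varepsilon}+1\Big).$$

*Proof.* By Lemma 4.1 and a geometric sum over $\delta'$, the calls for one value of $h$ cost at most $100L^2/\delta^2$ queries in conditional expectation. A sweep interrupted at $h=2^j\varepsilon$ visits $j+1\le2^j$ values of $h$ and decreases $f$ by at least $2^j\varepsilon\delta/8$. All interrupted sweeps together thus visit at most $8\Delta/(\varepsilon\delta)$ values. The last sweep visits $a+1$ values. ∎

We can now pass to the limit.

THEOREM 4.3. *For $k\ge1$, let $X_k$ be the output of Algorithm 2 with $a=b=k$ and fixed $h_0$, started from $X_{k-1}$. Almost surely, every cluster point of $(X_k)$ is spectrally stationary. In particular, a cluster point is B-stationary if it has rank $r$ or if $f$ is continuously differentiable near it.*

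*Proof.* Let $X_k\to\bar X$ along a subsequence, and put $\bar s=\operatorname{rank}\bar X$ and $\bar d=r-\bar s$. Fix $\delta'=2^{-i}L$ and $A=16L/\delta'$. Then fix $h=2^{-j}h_0$ so small that every nonzero singular value of $\bar X$ exceeds $Ah$.

For large $k$ in the subsequence, $X_k$ is $(h,\delta')$-critical, and (2.5) gives $s=\bar s$ and $d=\bar d$. The projectors onto the corresponding spaces $N$ converge to $P_{N_{\bar X}}$. Also, $\partial_hf(X_k)\subseteq\partial_{2h}f(\bar X)$. The matrices in (4.1) are bounded, so in the limit there are $G\in\partial_{2h}f(\bar X)$ and $W\in N_{\bar X}$ with

$$\|G-W\|\le\delta',\qquad\sqrt{\bar d}\,\|W\|_2\le\omega_{2h}(\bar X)+\delta'.$$

Letting first $h\to0$ and then $\delta'\to0$ proves (2.3). The last claim follows from Proposition 2.1. ∎

**Tensors.** Let $\mathcal T$ be a nonempty family of proper nonempty subsets of the modes of a tensor space, any two of which are nested or disjoint. Write $Y_\alpha$ for the unfolding of $Y$ with row modes $\alpha$, and let

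$$\mathcal M=\{Y:\operatorname{rank}Y_\alpha\le r_\alpha\text{ for all }\alpha\in\mathcal T\}.$$

This covers the Tucker, tensor train, and hierarchical formats. Let $\operatorname{trunc}$ truncate the unfoldings one after another. As in [8],

$$\operatorname{trunc}(Y)\in\mathcal M,\qquad\|Y-\operatorname{trunc}(Y)\|\le\sum_\alpha\rho_{r_\alpha}(Y_\alpha).\tag{4.3}$$

Indeed, truncating $Y_\alpha$ can be written as applying an orthogonal projector either to the modes in $\alpha$ or to those in its complement. For any $\beta\in\mathcal T$, one of these two sets lies on a single side of $\beta$. Hence no singular value of $Y_\beta$ increases.

We modify Algorithm 1 as follows. Take $A=16|\mathcal T|L/\delta$, and compute $d_\alpha,N_\alpha$ from $X_\alpha$ by (2.5). Delete lines 2 and 6, and use the fixed set

$$K=\sum_{\alpha\in\mathcal T}\Big\{W:W_\alpha\in K\big(N_\alpha,L/\sqrt{d_\alpha+1}\big)\Big\}.$$

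Computing $P_K$ is now a convex program.

THEOREM 4.4. *With these modifications, the query bound of Theorem 4.2 holds, and the output satisfies $\operatorname{dist}(\partial_hf(X),K)\le\delta'$ at each scale $(h,\delta')$. Almost surely, every cluster point $\bar X$ of the sequence in Theorem 4.3 has a subgradient $G=\sum_\alpha W^\alpha$ with*

$$(W^\alpha)_\alpha\in N_{\bar X_\alpha},\qquad\|(W^\alpha)_\alpha\|_2\le\frac L{\sqrt{r_\alpha-\operatorname{rank}\bar X_\alpha+1}}.$$

*Proof.* By (4.2) and (2.1),

$$\langle P_KG,u\rangle=\sum_\alpha\frac{L\|P_{N_\alpha}u_\alpha\|_*}{\sqrt{d_\alpha+1}}\ge L\sum_\alpha\rho_{d_\alpha}(P_{N_\alpha}u_\alpha).$$

By (4.3) and Lemma 2.2, truncating $X-hu$ increases $f$ by at most $h\delta/8+h\langle P_KG,u\rangle$. A successful test in line 4 therefore still gives the decrease $h\delta/8$. The count of updates used only that $K$ is closed, convex, and contains zero. The limit argument of Theorem 4.3 applies to each unfolding, because the summands $W^\alpha$ are bounded. ∎

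## 5. Bouligand stationarity.

The results of this section hold for a general class of sets.

*Assumption* 5.1. The set $\mathcal M\subseteq\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_p}$, $p\ge2$, is nonempty and closed. Each single-mode unfolding of each of its elements has rank at most $r$. Moreover, $(P_1\otimes\cdots\otimes P_p)\mathcal M\subseteq\mathcal M$ for all orthogonal projectors $P_i$.

For a suitable $r$, this covers matrices, the formats above, and tensors of bounded border rank. It also covers their intersections with balls centered at zero. We allow the computation of nearest points in $\mathcal M$, which needs no queries.

We call $X\in\mathcal M$ *$(\varepsilon,\delta)$-B-stationary* if

$$f^\circ_{2\|Y-X\|}(X;Y-X)\ge-\delta\|Y-X\|\quad\text{for all }Y\in\mathcal M\text{ with }\|Y-X\|\ge\varepsilon.\tag{5.1}$$

Global minimizers have this property by the mean value theorem. The notion also admits no apocalypses. Suppose that $X_k\to\bar X$ satisfy (5.1) with $\varepsilon_k,\delta_k\to0$. Then $f^\circ_{3\|Y-\bar X\|}(\bar X;Y-\bar X)\ge0$ for all $Y\in\mathcal M$. Dividing by $\|Y-\bar X\|$ and letting $Y\to\bar X$ shows that $\bar X$ is B-stationary.

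Below, $C_p$ denotes constants depending only on $p$. For $q\ge1$, put

$$\Lambda(q)=C_p\big(r^2q^2\log^2(2rq)+r^p\log(2rq)\big).$$

For matrices, the second term is absorbed by the first. Let $\nu$ be the smallest integer such that

$$\nu\ge1,\qquad\nu>800p^2rq^2(1+\log\nu).$$

Then $\nu\le C_prq^2\log(2rq)$.

Algorithm 3 guesses the projection of an unknown displacement onto small subspaces. It uses gradients to enlarge these subspaces.

---

**Algorithm 3: One trial.**

**Input:** $X\in\mathcal M$, $t>0$, $q\ge1$.

1. Let $\mathcal B_i$ be an orthonormal basis of the column space of the mode-$i$ unfolding of $X$. Draw a tensor $\hat C$ of size $2r\times\cdots\times2r$ with independent uniform entries in $[-t,t]$.
2. For each $b\in\mathcal B_i$ that has not yet been treated, draw $c_b$ uniformly from $[-1,1]^{2r}$. Put $\hat A_i=\sum_{b\in\mathcal B_i}b\,c_b^T$, and let $P_i$ project onto $\operatorname{span}\mathcal B_i$.
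3. *Propose* a point $Y\in\mathcal M$ nearest to $X+(\hat A_1\otimes\cdots\otimes\hat A_p)\hat C$. Receive a *response* $g$ with $\|g\|\le L$.
4. Draw $i\in\{1,\dots,p\}$ and $j\in\{1,\dots,\nu\}$ uniformly. Append to $\mathcal B_i$ the $j$ leading left singular vectors of the mode-$i$ unfolding of
$$g^i=\big(P_1\otimes\cdots\otimes P_{i-1}\otimes(I-P_i)\otimes I\otimes\cdots\otimes I\big)g.$$
Stop if this unfolding has rank less than $j$, or if more than $\nu$ vectors have been appended to $\mathcal B_i$ in total. Otherwise go to line 2.

---

A trial makes at most $p\nu+1$ proposals.

LEMMA 5.2. *Let $Y^*\in\mathcal M$ satisfy $\|Y^*-X\|\le t$, and let some points of $\mathcal M$ be called acceptable. Suppose that, for every unacceptable proposal $Y$ with $\|Y-X\|\le\|Y^*-X\|+t/20$, the response satisfies*

$$\langle g,Y-Y^*\rangle\ge\frac{Lt}{10q}\tag{5.2}$$

*with conditional probability at least $1/(20q)$. Then a trial makes an acceptable proposal with probability at least $e^{-\Lambda(q)}$.*

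*Proof.* The tensor $D^*=Y^*-X$ has mode ranks at most $2r$. Write $D^*=(A_1\otimes\cdots\otimes A_p)C$, where $\|C\|\le t$ and each $A_i$ has $2r$ columns that are orthonormal or zero. Let $E_i$ be the mode-$i$ unfolding of $D^*$, and let $P=P_1\otimes\cdots\otimes P_p$. Then $PX=X$, and hence $X+PD^*=PY^*\in\mathcal M$.

We say that the trial is *on track* if the following hold:

- The entries of $\hat C-C$ are at most $\xi t$ in modulus, and those of all $c_b-A_i^Tb$ are at most $\xi$.
- Every group of $j$ vectors appended to a basis $\mathcal B_i$ has increased $\|P_iE_i\|^2$ by at least $jt^2/\nu$.

Since $\|E_i\|\le t$, at most $\nu$ vectors are appended per mode while on track. Moreover,

$$\|\hat C-C\|\le(2r)^{p/2}\xi t,\qquad\|\hat A_i-P_iA_i\|_2\le\xi\sqrt{2r(r+\nu)}.$$

We can therefore choose $\xi\le1$, with $\log(2/\xi)\le C_p\log(2rq)$, such that the point projected in line 3 is within $t/(40q)$ of $PY^*$. Every proposal made on track then satisfies

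$$\|Y-PY^*\|\le t/(20q).\tag{5.3}$$

In particular, $\|Y-X\|\le\|D^*\|+t/20$.

Suppose that such a proposal is unacceptable and that (5.2) holds. We claim that some choice of $(i,j)$ in line 4 gives the required increase. By (5.3), we have $\langle g,PD^*-D^*\rangle\ge Lt/(20q)$. Since $\sum_ig^i=g-Pg$, some $i$ satisfies

$$|\langle g^i,D^*\rangle|\ge\frac{Lt}{20pq}.\tag{5.4}$$

Let $\sum_l\sigma_lu_lv_l^T$ be the singular value decomposition of the mode-$i$ unfolding of $g^i$. The $u_l$ are orthogonal to $\mathcal B_i$. Thus appending $U_j=(u_1,\dots,u_j)$ increases $\|P_iE_i\|^2$ by $\|U_j^TE_i\|^2$.

If the claim were false, then $\|U_j^TE_i\|^2\le t^2\min(j,\nu)/\nu$ for all $j$. As $E_i$ has rank at most $2r$, this gives

$$\sum_{l\le j}|u_l^TE_iv_l|\le\|U_j^TE_i\|_*\le t\sqrt{2r\min(j,\nu)/\nu}.$$

Summation by parts and the Cauchy–Schwarz inequality now yield

$$|\langle g^i,D^*\rangle|\le t\sqrt{\frac{2r}\nu}\sum_{l\le\nu}\sigma_l\big(\sqrt l-\sqrt{l-1}\big)\le Lt\sqrt{\frac{2r(1+\log\nu)}\nu}<\frac{Lt}{20pq}.$$

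This contradicts (5.4) and proves the claim.

Each uniformly drawn entry is accurate with probability at least $\xi/2$. The first proposal is therefore on track with probability at least $(\xi/2)^{(2r)^p+2pr^2}$. Put $\lambda=(\xi/2)^{2r}/(20qp\nu)$. We show by induction on $J$ that, from an on-track state with $p\nu-J$ appended vectors, an acceptable proposal is reached with probability at least $\lambda^J$.

If $J=0$, no further increase is possible, so by the claim the current proposal is acceptable. Let $J>0$ and let the current proposal be unacceptable. With probability at least $1/(20q)$, inequality (5.2) holds. Given such a response, the pair $(i,j)$ of the claim is drawn with probability $1/(p\nu)$. The new entries are accurate with probability at least $(\xi/2)^{2rj}$. Since

$$(\xi/2)^{2rj}\lambda^{J-j}\ge(\xi/2)^{2r}\lambda^{J-1},$$

the induction closes.

The success probability is thus at least $(\xi/2)^{(2r)^p+2pr^2}\lambda^{p\nu}\ge e^{-\Lambda(q)}$. ∎

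THEOREM 5.3. *Let Assumption 5.1 hold. Let $X_0\in\mathcal M$, $\Delta\ge f(X_0)-\inf_{\mathcal M}f$, and $\beta\in(0,1)$ be given, and put $B=2+\Delta/(\varepsilon\delta)$. A randomized algorithm finds an $(\varepsilon,\delta)$-B-stationary point with probability at least $1-\beta$, using at most*

$$B\log(B/\beta)\,e^{\Lambda(L/\delta)}$$

*queries. This bound is independent of $n_1,\dots,n_p$.*

*Proof.* Let $q=L/\delta$. At the current point $X$, sweep through $t=\varepsilon,2\varepsilon,4\varepsilon,\dots$ as long as $t\le2\Delta/\delta$. For each $t$, run $\lceil e^{\Lambda(q)}\log(8B/\beta)\rceil$ independent trials.

Call a proposal $Y$ acceptable if $f(Y)\le f(X)-\delta t/8$. In that case, move to $Y$ and restart the sweep. Otherwise respond with

$$g=\operatorname{sample}(X,Y-X,h),\qquad h=\max(\|Y-X\|,t/2).$$

Return $X$ when a sweep finishes without a move. Counting as in Theorem 4.2, there are at most $8B$ sweeps, and they visit $O(B)$ values of $t$ in total. This gives the query bound after enlarging $C_p$.

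Suppose that (5.1) fails at $X$ for some $Y^*$, and put $t^*=\|Y^*-X\|$. The mean value theorem gives $f(Y^*)<f(X)-\delta t^*$, so $t^*<\Delta/\delta$. Hence the sweep contains a value $t\in[t^*,2t^*)$.

For this $t$, consider an unacceptable proposal with $\|Y-X\|\le t^*+t/20$. Then $h\le1.1t^*$, so $\langle g,Y^*-X\rangle<-\delta t^*$. By Lemma 2.3,

$$\mathbb E\langle g,Y-Y^*\rangle\ge\delta t^*-\delta t/8-\delta h/4\ge0.23\,\delta t.$$

Since $\langle g,Y-Y^*\rangle\le2.05Lt$, inequality (5.2) holds with probability at least $0.13\delta/(2.05L)\ge1/(20q)$. By Lemma 5.2, the sweep finishes without a move with probability at most $\beta/(8B)$. A union bound over the sweeps completes the proof. ∎

COROLLARY 5.4. *Let $f$ be convex, and let $\mathcal M$ satisfy Assumption 5.1 and lie in the ball of radius $R$ about zero. For $0<\eta\le LR$, a point $Y\in\mathcal M$ with $f(Y)\le\min_{\mathcal M}f+\eta$ can be found with probability at least $1-\beta$, using at most $\log(2/\beta)\,e^{\Lambda(LR/\eta)}$ queries.*

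*Proof.* Run trials with $X=0$, $t=R$, and $q=LR/\eta$. Respond with any $g\in\partial f(Y)$, and keep the best proposal. Let $Y^*$ be a minimizer. If $f(Y)>f(Y^*)+\eta$, convexity gives $\langle g,Y-Y^*\rangle>\eta=Lt/q$. Thus Lemma 5.2 applies, and repetition gives the claim after enlarging $C_p$. ∎

## 6. Lower bounds.

We return to matrices. Let $1\le k\le r$ and $m=n\ge256r$. Let $H=k^{-1/2}\Pi$, where $\Pi$ is a uniformly random orthogonal projector of rank $k$. With $\kappa=\frac14\sqrt{k/r}$, define

$$f_0(X)=2\sqrt r\,\|X\|-\operatorname{tr}X,\qquad f_H(X)=2\sqrt r\max_{\|Z\|\le1,\ \langle Z,H\rangle\le\kappa}\langle Z,X\rangle-\operatorname{tr}X.$$

Both functions are convex, positively homogeneous, and $\frac98\sqrt n$-Lipschitz. They agree on the open set $\{X:\langle X,H\rangle<\kappa\|X\|\}$. Since $|\operatorname{tr}X|\le\sqrt r\|X\|$ on $\mathcal M$,

$$f_0(X)\ge\sqrt r\,\|X\|\quad\text{on }\mathcal M,\qquad\text{whereas}\qquad f_H(H)=-\sqrt k/2.\tag{6.1}$$

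At $X=0$, we let the oracle return the common subgradient $-I$. We call $X$ *exposed* if $\langle X,H\rangle>\kappa\|X\|/2$. Below, $c>0$ denotes absolute constants.

LEMMA 6.1. *Consider a randomized algorithm that makes at most $T$ queries and outputs a matrix. With probability at least $1-(T+1)e^{-cnk^2/r}$, it behaves identically on $f_0$ and $f_H$, and its output is not exposed.*

*Proof.* We use the following concentration inequality [16, Theorem 5.17]. If $F$ is $\ell$-Lipschitz on $SO(n)$ for the Frobenius norm and $Q$ is Haar distributed, then

$$\mathbb P\big(F(Q)\ge\mathbb EF+z\big)\le e^{-(n-2)z^2/(24\ell^2)}.$$

Fix $X$ with $\|X\|=1$, and write $\Pi=Q\Pi_0Q^T$. The function $Q\mapsto\langle X,H\rangle$ is $2/\sqrt k$-Lipschitz. Its mean is $\sqrt k\operatorname{tr}X/n\le\sqrt{k/n}\le\kappa/4$. Taking $z=\kappa/4$ shows that $X$ is exposed with probability at most $e^{-cnk^2/r}$.

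The queries and the output of the run on $f_0$ are independent of $H$. If none of them is exposed, the run on $f_H$ is the same. A union bound finishes the proof. ∎

The first consequence is that the bounds (2.3) and (2.4) have the right order. Note that the rank deficiency at the origin is $d=r$.

THEOREM 6.2.

(i) *The origin minimizes $f_0$ on $\mathcal M$, but every $G\in\partial f_0(0)$ satisfies $\sqrt r\,\|G\|_2\ge\omega(0)/5$.*

(ii) *For $f_H$, the rank-$k$ unit direction $H$ satisfies $f_H^\circ(0;H)\le-\frac18\omega(0)\sqrt{k/r}$. Nevertheless, a randomized test whose acceptance probabilities on $f_0$ and on the random function $f_H$ differ by at least $1/2$ needs at least $\frac12e^{cnk^2/r}-1$ queries.*

*Proof.* The subgradients of $f_0$ at zero are the matrices $G=2\sqrt rZ-I$ with $\|Z\|\le1$. Hence $\omega(0)=4\sqrt r$. Also, $\operatorname{tr}G\le2\sqrt{rn}-n\le-7n/8$, so $\|G\|_2\ge7/8$. Together with (6.1), this proves (i).

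For $f_H$, we have $\omega(0)\le4\sqrt r$ and $f_H^\circ(0;H)=f_H(H)$. Thus (ii) follows from (6.1) and Lemma 6.1. ∎

The second consequence matches the exponents of section 5.

THEOREM 6.3. *Let $r\ge1$, $q\ge80$, and $m=n=\lfloor rq^2/25\rfloor$. For each of the following tasks, a randomized algorithm that succeeds with probability at least $1/2$ on all convex $L$-Lipschitz functions of the stated class needs at least $\frac12e^{cr^2q^2}-1$ queries in the worst case.*

(i) *Find an $(\varepsilon,\delta)$-B-stationary point, where $\delta=L/q$, given that $f(0)-\inf f\le\Delta$ and $\Delta\ge1400L\varepsilon$.*

(ii) *Minimize $f$ over $\{X\in\mathcal M:\|X\|\le R\}$ to within $\eta=LR/q$.*

*Proof.* Take $k=r$, so that $\kappa=1/4$, and let $\lambda=4L/(q\sqrt r)$. Then $n\ge256r$, and $\lambda f_H$ is $L$-Lipschitz. Lemma 6.1 remains valid after scaling both functions and taking their maximum with a negative constant. It therefore suffices to show that every solution is exposed.

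For (ii), take $f=\lambda f_H$. By (6.1), we have $f(RH)=-2\eta$, whereas $f\ge0$ at all unexposed points of $\mathcal M$.

For (i), take $f=\max\{\lambda f_H,-\Delta\}$, and note that $\lambda\sqrt r=4\delta$. Let $X\in\mathcal M$ be unexposed. We distinguish two cases.

Suppose first that $\|X\|\le40\varepsilon$. Put $Y=600\varepsilon H$ and $D=Y-X$, so that $560\varepsilon\le\|D\|\le640\varepsilon$. The ball of radius $2\|D\|$ about $X$ lies within $1320\varepsilon$ of zero, so $f=\lambda f_H$ in a neighborhood of it. All subgradients of the sublinear function $f_H$ belong to $\partial f_H(0)$. Therefore

$$f^\circ_{2\|D\|}(X;D)\le\lambda f_H(D)\le\lambda\big(-300\sqrt r\,\varepsilon+3\sqrt r\,\|X\|\big)\le-720\,\delta\varepsilon<-\delta\|D\|.$$

Suppose next that $\|X\|>40\varepsilon$. Every $X'$ within $2\varepsilon$ of $X$ satisfies

$$\langle X',H\rangle\le\big(\tfrac18+\tfrac1{20}\big)\|X\|<\kappa\|X'\|,\qquad\langle X',X\rangle\ge0.99\|X'\|\|X\|.$$

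Moreover, $\lambda f_0(X')\ge-2L\varepsilon>-\Delta$. Hence $f=\lambda f_0$ near $X'$, and $\nabla f(X')=\lambda(2\sqrt rX'/\|X'\|-I)$. For $D=-\varepsilon X/\|X\|$, we have $X+D\in\mathcal M$ and

$$f^\circ_{2\varepsilon}(X;D)\le\lambda\varepsilon\big(-1.98\sqrt r+\sqrt r\big)<-\delta\varepsilon.$$

In both cases (5.1) fails. ∎

For matrices, the exponents in Theorem 6.3 differ from those in Theorem 5.3 and Corollary 5.4 by a factor of order $\log^2(2rq)$. We do not know whether this factor can be removed. We also do not know whether $L$ can be replaced by $\omega(\bar X)$ in Theorem 4.4.

## REFERENCES

[1] M. Bădoiu, S. Har-Peled, and P. Indyk, *Approximate clustering via core-sets*, in Proc. 34th ACM Symposium on Theory of Computing, 2002, pp. 250–257.

[2] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia, 1990.

[3] J. V. Burke, A. S. Lewis, and M. L. Overton, *A robust gradient sampling algorithm for nonsmooth, nonconvex optimization*, SIAM J. Optim., 15 (2005), pp. 751–779.

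[4] G. Buzaglo and G. Kornowski, *Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints*, arXiv:2610.13787, 2026.

[5] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye, *A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions*, in Adv. Neural Inform. Process. Syst. 35, 2022.

[6] B. Gao, R. Peng, and Y.-x. Yuan, *First-order methods on bounded-rank tensors converging to stationary points*, arXiv:2503.04523, 2025.

[7] A. A. Goldstein, *Optimization of Lipschitz continuous functions*, Math. Programming, 13 (1977), pp. 14–22.

[8] L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2029–2054.

[9] D. Greenstein and N. Hallak, *Achieving directional-stationarity from a single random direction step*, arXiv:2605.22045, 2026.

[10] S. Hosseini, D. R. Luke, and A. Uschmajew, *Tangent and normal cones for low-rank matrices*, in Nonsmooth Optimization and Its Applications, Birkhäuser, Cham, 2019, pp. 45–53.

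[11] S. Hosseini and A. Uschmajew, *A Riemannian gradient sampling algorithm for nonsmooth optimization on manifolds*, SIAM J. Optim., 27 (2017), pp. 173–189.

[12] S. Hosseini and A. Uschmajew, *A gradient sampling method on algebraic varieties and application to nonsmooth low-rank optimization*, SIAM J. Optim., 29 (2019), pp. 2853–2880.

[13] K. C. Kiwiel, *Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization*, SIAM J. Optim., 18 (2007), pp. 379–388.

[14] G. Kornowski, *The complexity of finding stationary points in nonsmooth nonconvex optimization*, arXiv:2609.17780, 2026.

[15] E. Levin, J. Kileel, and N. Boumal, *Finding stationary points on bounded-rank matrices: A geometric hurdle and a smooth remedy*, Math. Program., 199 (2023), pp. 831–864.

[16] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, Cambridge, 2019.

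[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] G. Olikier, K. A. Gallivan, and P.-A. Absil, *Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points*, arXiv:2201.03962.

[19] G. Olikier and I. Waldspurger, *Projected gradient descent accumulates at Bouligand stationary points*, SIAM J. Optim., 35 (2025), pp. 1004–1029.

[20] R. Schneider and A. Uschmajew, *Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality*, SIAM J. Optim., 25 (2015), pp. 622–646.

[21] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, *Complexity of finding stationary points of nonconvex nonsmooth functions*, in Proc. 37th International Conference on Machine Learning, 2020.
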